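# Tight Lower Bounds for Approximating the Minimum EFX Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Caragiannis, Garg, Rathi, Sharma, and Varricchio introduced the *minimum EFX share* (MXS). They showed that an allocation giving every agent this share can be found in polynomial time for additive and, more generally, cancelable valuations. We determine how much of this guarantee survives in richer classes of valuations, for deterministic algorithms that use value queries.

For submodular valuations, giving every agent a $1-\varepsilon$ fraction of her share requires $4^{(1-o(1))/\varepsilon}$ queries. The base $4$ is optimal: $4^{1/\varepsilon}$ times a polynomial suffices, even for XOS valuations. For subadditive valuations with integer values, one half of the share can be guaranteed in polynomial time, and every larger constant requires exponentially many queries. For monotone valuations, so does every positive constant. All lower bounds hold for any number $n\ge2$ of agents with identical valuations.

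## 1 Introduction

A fairness notion for indivisible goods is of little use unless fair allocations exist and can be found. Envy-freeness up to any good (EFX) is not known to meet either requirement for additive valuations. Caragiannis et al. [5] proposed two relaxations that meet both. An allocation is *epistemic EFX* (EEFX) if each agent can rearrange the goods outside her bundle so that the EFX condition holds for her. It is *MXS* if each agent gets at least the value of the worst bundle for which such a rearrangement exists. Their polynomial-time algorithm covers cancelable valuations, and they ask how much further their results extend.

Existence extends to all monotone valuations, as Akrami and Rathi [4] proved. Akrami et al. [3] later gave a feasible share that dominates MXS. Computation is a different matter. Plaut and Roughgarden [13] showed that finding an EFX allocation takes exponentially many value queries for two identical submodular agents, and Goldberg et al. [10] showed that this problem is PLS-complete. Both results were carried over to EEFX in [4].

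These bounds do not settle the case of MXS, which is a weaker requirement. The share itself is NP-hard to compute for additive valuations [5], as is any number between it and the share of [3] (see [2]). This does not settle it either, since the algorithm of [5] never computes the share. Moreover, a share can be approximated, so the natural question is quantitative. *What fraction of the minimum EFX share can be guaranteed efficiently?* We know of no earlier tight answer for any of the classes considered here.

### 1.1 Our Contribution

The table summarizes our results for $m$ goods. The lower bounds count value queries of deterministic algorithms and are shown for two agents.

| Valuations | Fraction of MXS | Lower bound | Upper bound |
|---|---|---|---|
| submodular | $1-\varepsilon$ | $4^{(1-o(1))/\varepsilon}$ | $4^{1/\varepsilon}\,\mathrm{poly}(n,m,1/\varepsilon)$ |
| XOS | $1-\varepsilon$ | $\Omega(\varepsilon^{3/2}4^{1/\varepsilon})$ | $4^{1/\varepsilon}\,\mathrm{poly}(n,m,1/\varepsilon)$ |
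| subadditive, integer | $1/2$ | | polynomial |
| subadditive, integer | any constant $>1/2$ | $\Omega(2^m/m^{3/2})$ | |
| monotone | any constant $>0$ | $\Omega(2^m/m^{3/2})$ | |

The hard instances in the first two rows have only $O(1/\varepsilon)$ goods, so no polynomial in $m$ can absorb the exponential. All the lower bounds exploit the fact that a single value can determine the share.

**Example 1.** Two agents share three goods $a,b,c$ with values $10,11,12$, and every larger bundle is worth $20$. An agent who holds $a$ or $b$ alone prefers $c$, so she is not EFX-satisfied. The share is therefore $12$. If the value of $c$ is raised to $19$, the valuation remains subadditive and the share becomes $19$.

In Section 3, we hide such a value among exponentially many bundles. We use the connection between EFX and local search on the odd graph from [13], and an adversary in the style of Llewellyn et al. [12]. The new step is to raise the value of the only local maximum, which turns a search lower bound into an approximation gap.

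Section 4 derives the lower bounds. For submodular valuations, we spread the raise over a neighborhood, in the spirit of the smoothing used by Feige et al. [7]. This is what yields the optimal base.

Section 5 proves the matching upper bounds. The outer loop is the lone-divider method [1, 3, 4], with targets lowered after each failure as in [6]. The main new observation is that a suitable local search traces a skew Bollobás system of sets, which bounds its length by the same binomial coefficient that appears in the lower bound.

## 2 Definitions and Notation

There are $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An allocation is a partition of $M$ into $n$ possibly empty bundles. We write $S+g$ and $S-g$ for adding and removing a good.

### 2.1 Notions of Fairness

**Definition 1.** Given a valuation $v$ and a partition, a bundle $S$ of the partition is *secure* if $v(S)\ge v(Y-g)$ for every bundle $Y$ and every $g\in Y$. The *minimum EFX share* $\mathrm{MXS}_i$ is the least value under $v_i$ of a bundle that is secure in some allocation. An allocation $X$ is *$\alpha$-MXS* if $v_i(X_i)\ge\alpha\cdot\mathrm{MXS}_i$ for all $i$.

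This is the version called $\mathrm{MXS}_0$ in [5]. The other version in [5] gives a weakly smaller share, and the two coincide for strictly monotone valuations. Our hard instances are strictly monotone, so all our results hold for both versions.

### 2.2 Valuations and Queries

A valuation $v$ is

- *submodular* if $v(S+x)+v(S+y)\ge v(S)+v(S+x+y)$ for all $S$ and all distinct $x,y\notin S$;
- *XOS* if it is a maximum of nonnegative additive functions;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

Each class contains the previous one. A *value query* asks for $v_i(S)$. In running times, a query or an arithmetic operation counts as one step.

## 3 Hiding the Share

Fix $k\ge2$, and let $C=[2k+1]$ and $N=\binom{2k+1}{k}$. The vertices of the *odd graph* $G$ are the $k$-subsets of $C$, and two are adjacent if they are disjoint. The neighbors of $T$ are thus the $k+1$ sets $(C\setminus T)-g$.

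The eigenvalues of $G$ are $(-1)^j(k+1-j)$ for $0\le j\le k$ [9], so the two largest differ by $2$. By the standard spectral bound, at least $2|W|(N-|W|)/N$ edges leave any vertex set $W$. In particular, $G$ is connected and

$$\text{at least } |W| \text{ edges leave every vertex set } W \text{ with } |W|\le N/2. \tag{1}$$

A *labeling* is a bijection $f$ from the vertices to $[N]$ such that every vertex, except the *peak* $T^*=f^{-1}(N)$, has a neighbor with a larger label.

The construction has three parameters: an integer radius $\rho\in[k]$, a number $0<\theta\le1/\rho^2$, and a strictly increasing function $\varphi$ on $\{0,\dots,2k+1\}$ with $\varphi(0)=0$. For $S\subseteq C$ and a vertex $T$, let

$$d(S,T)=\min\{|S\triangle T|,\ |S\triangle(C\setminus T)|\},\qquad \beta(S)=\big(\max\{0,\,1-d(S,T^*)/\rho\}\big)^2 .$$

A labeling $f$ defines the valuation

$$v_f(S)=\begin{cases}\varphi(|S|)+\beta(S) & |S|<k,\\ \varphi(k)+\beta(S)+\theta f(S)/N & |S|=k,\\ \varphi(|S|) & |S|>k.\end{cases}$$

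We have $v_f(\emptyset)=0$, since $d(\emptyset,T^*)=k\ge\rho$. The parameters are *admissible* if every $v_f$ is strictly monotone. Comparing $T^*$ with a superset shows that admissibility implies

$$\varphi(k+1)>\varphi(k)+1+\theta. \tag{2}$$

For $\rho=1$, the only set of at most $k$ goods with $\beta>0$ is $T^*$, so (2) is also sufficient.

The instance $\mathcal I_f$ has $n\ge2$ agents with identical valuations. Its goods are those of $C$ and $n-2$ *extra* goods, so $m=2k+n-1$. A bundle $S$ is worth $v_f(S\cap C)$ plus $L=\varphi(2k+1)+1$ for each extra good in it. Adding this additive term preserves each of the classes of Section 2.2.

**Lemma 1.** *For admissible parameters, every agent of $\mathcal I_f$ has share at least $\varphi(k)+1$.*

*Proof.* Suppose that $S$ is secure and worth less than $\varphi(k)+1$. Then $S$ contains no extra good, and each extra good forms a bundle on its own. The remaining bundle is $C\setminus S$. By (2), we have $|S|\le k$. If $|S|<k$, then $C\setminus S$ is worth at least $\varphi(k+1)$ after the removal of any good, so $S$ is not secure.

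Hence $S$ is a vertex, and $S\ne T^*$. It suffices to find a more valuable neighbor of $S$. Let $t=d(S,T^*)\ge1$.

If $t>\rho$, then $\beta(S)=0$ and a neighbor with a larger label is more valuable.

If $t\le\rho$, let $Y=C\setminus S$. Some $Z\in\{T^*,C\setminus T^*\}$ has $|Y\triangle Z|=t$. Since $|Y|\ge|Z|$ and $Y\ne Z$, there is a good $g\in Y\setminus Z$. The neighbor $Y-g$ satisfies $d(Y-g,T^*)\le t-1$, so $\beta(Y-g)-\beta(S)\ge1/\rho^2\ge\theta$. The label terms of the two sets differ by less than $\theta$, so $Y-g$ is more valuable. ∎

**Lemma 2.** *Fix admissible parameters and $\alpha>\frac{\varphi(k)+\theta}{\varphi(k)+1}$. A deterministic algorithm that returns an $\alpha$-MXS allocation for every instance $\mathcal I_f$ makes, in the worst case, at least*

$$\frac{N}{2(k+2)(2k+2)^{\rho-1}}-1$$

*value queries.*

*Proof.* An adversary assigns the labels $1,2,\dots$ in increasing order. It keeps the set $U$ of unlabeled vertices connected, and it ensures that every labeled vertex has a neighbor that is in $U$ or has a larger label.

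To *expose* a vertex $T\in U$, it takes a largest component $U'$ of $G[U\setminus\{T\}]$. The set $U\setminus U'$ is connected. The adversary labels its vertices in order of decreasing distance from $T$ within that set, and replaces $U$ by $U'$. Every newly labeled vertex other than $T$ has a neighbor with a larger label, and $T$ has a neighbor in $U'$. The invariant is therefore preserved.

Let $Q$ be the set of exposed vertices. The set $U$ is always a component of $G-Q$. We claim that $|U|>N/2$ as long as $|Q|<N/(k+2)$. Indeed, when $|U|$ first drops to at most $N/2$, all components of $G-Q$ have size at most $N/2$. By (1), at least $N-|Q|$ edges then join these components to $Q$. Hence $N-|Q|\le(k+1)|Q|$, which proves the claim.

Consider a query whose intersection with $C$ is $S$. The adversary exposes, one at a time, the vertices $T$ that are still in $U$ and satisfy $d(S,T)<\rho$. There are at most $2(2k+2)^{\rho-1}$ of them. If $S$ is a vertex, it now has a label. The adversary answers the query with $\beta(S)=0$.

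In the allocation returned by the algorithm, at least two agents have no extra good. One of them holds a set $S_0$ of at most $k$ goods. The adversary treats $S_0$ as one more query.

If the algorithm made fewer queries than stated, then $|Q|<N/(k+2)$ and $U$ is nonempty. Choose $T^*\in U$, and label $U$ in order of decreasing distance from $T^*$ in $G[U]$. The result is a labeling $f$ with peak $T^*$. Every queried set has $d(S,T^*)\ge\rho$, so all the answers agree with $\mathcal I_f$. Finally, $v_f(S_0)\le\varphi(k)+\theta<\alpha(\varphi(k)+1)$. By Lemma 1, the allocation is not $\alpha$-MXS. ∎

## 4 Lower Bounds

It remains to choose the parameters. Throughout, $n\ge2$ is arbitrary and the agents have identical valuations. For $\rho=1$, the bound of Lemma 2 is $\Omega(4^k/k^{3/2})$.

### 4.1 Subadditive and Monotone Valuations

**Theorem 1.** *Fix $\alpha>1/2$. A deterministic algorithm that computes $\alpha$-MXS allocations for subadditive valuations over $m=2k+n-1$ goods needs $\Omega(4^k/k^{3/2})$ value queries, even if all values are integers with $O(m)$ bits. For monotone valuations, the same holds for every fixed $\alpha>0$.*

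*Proof.* Let $\rho=1$, let $\theta$ be a small positive rational, and let $\lambda\ge0$. Define

$$\varphi(s)=\lambda+\frac{\theta s}{2k+1}\quad(1\le s\le k),\qquad \varphi(s)=\lambda+1+\theta+\frac{\theta s}{2k+1}\quad(s>k).$$

Condition (2) holds, and Lemma 2 applies to every $\alpha>(\lambda+2\theta)/(\lambda+1)$.

For $\lambda=1+2\theta$, all nonempty subsets of $C$ have value in $[\lambda,2\lambda]$, so $v_f$ is subadditive. The threshold on $\alpha$ tends to $1/2$ as $\theta\to0$. For $\lambda=0$, it tends to $0$. In both cases, multiplying by $(2k+1)N$ and the denominator of $\theta$ makes all values integers with $O(m)$ bits. ∎

These instances separate approximate MXS from approximate EFX. Take two agents with the subadditive valuation above, and any split into $k$ and $k+1$ goods in which neither side contains $T^*$. The split satisfies the EFX inequalities up to a factor $1-2\theta$, yet one agent gets barely half of her share.

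### 4.2 XOS and Submodular Valuations

**Theorem 2.** *Let $0<\varepsilon<1/3$. A deterministic algorithm that computes $(1-\varepsilon)$-MXS allocations for XOS valuations needs $\Omega(\varepsilon^{3/2}4^{1/\varepsilon})$ value queries, on instances with $n+O(1/\varepsilon)$ goods.*

*Proof.* Let $k=\lceil1/\varepsilon\rceil-2$, so that $1-\varepsilon>k/(k+1)$. Let $\rho=1$ and $\lambda=1+2\theta$, and define

$$\varphi(s)=\begin{cases}\lambda(1+1/k)\,s & s<k,\\ \lambda k & s=k,\\ \lambda(k+1)+\theta(s-k-1) & s>k.\end{cases}$$

This function is strictly increasing and satisfies (2).

The ratio $v_f(S)/|S|$ equals $\lambda(1+1/k)$ for $0<|S|<k$. It lies in $[\lambda,\lambda(1+1/k)]$ for $|S|=k$, equals $\lambda$ for $|S|=k+1$, and decreases after that. So it never increases when goods are added. It follows that the additive function that spreads $v_f(S)$ evenly over $S$ is bounded above by $v_f$. Hence $v_f$ is XOS.

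The threshold in Lemma 2 is $(\lambda k+\theta)/(\lambda k+1)$, which is below $1-\varepsilon$ for small $\theta$. ∎

The valuation just used is not submodular, because the last good added to $T^*$ has a marginal value of about $2$, while earlier goods have marginal values of about $1$. A larger radius removes this obstacle at little cost.

**Theorem 3.** *As $\varepsilon\to0$, a deterministic algorithm that computes $(1-\varepsilon)$-MXS allocations for submodular valuations needs $4^{(1-o(1))/\varepsilon}$ value queries, on instances with $n+O(1/\varepsilon)$ goods.*

*Proof.* Let $\rho=\lceil k^{2/3}\rceil$ and $\theta=1/\rho^2$. Define $\varphi$ by its increments $\mu_s=\varphi(s)-\varphi(s-1)$:

$$\mu_s=\begin{cases}1+2\theta+2/\rho+3\theta(k-s) & s\le k,\\ 1+2\theta & s=k+1,\\ \theta & s\ge k+2.\end{cases}$$

We first bound the variation of $\beta$. Writing $z_+=\max\{z,0\}$, we have $\beta(S)=h(|S\triangle T^*|)$, where

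$$h(t)=(1-t/\rho)_+^2+\big(1-(2k+1-t)/\rho\big)_+^2 .$$

The two terms have disjoint supports in $[0,2k+1]$. On this interval, $|h'|\le2/\rho$ and $h'$ is $2\theta$-Lipschitz. Adding a good changes $|S\triangle T^*|$ by $\pm1$. So for distinct $x,y\notin S$,

$$|\beta(S+x)-\beta(S)|\le2/\rho,\qquad |\beta(S+x)+\beta(S+y)-\beta(S)-\beta(S+x+y)|\le2\theta. \tag{3}$$

Let $s=|S|$ and $e(S)=v_f(S)-\varphi(|S|)$. Submodularity requires $\mu_{s+1}-\mu_{s+2}+E\ge0$, where

$$E=e(S+x)+e(S+y)-e(S)-e(S+x+y).$$

There are four cases.

- If $s\le k-2$, then $\mu_{s+1}-\mu_{s+2}=3\theta$. Only $S+x+y$ can carry a label term, so $E\ge-2\theta-\theta$ by (3).
- If $s=k-1$, then $\mu_{s+1}-\mu_{s+2}=2/\rho$, and $E\ge\beta(S+x)-\beta(S)\ge-2/\rho$ by (3).
- If $s=k$, then $\mu_{s+1}-\mu_{s+2}=1+\theta$, and $E=-e(S)\ge-(1+\theta)$.
- If $s>k$, both quantities are zero.

Thus $v_f$ is submodular. Every marginal value is then at least $\mu_{2k+1}=\theta>0$, so the parameters are admissible.

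Summing the increments gives $\varphi(k)=k+O(k/\rho+k^2/\rho^2)=k+O(k^{2/3})$. Lemma 2 applies whenever $\varepsilon<(1-\theta)/(\varphi(k)+1)$, so we can take $k=1/\varepsilon-O(\varepsilon^{-2/3})$. The resulting bound is $4^{k-O(k^{2/3}\log k)}=4^{(1-o(1))/\varepsilon}$. ∎

### 4.3 Randomization and Circuits

Two known results on local search extend the bounds with $\rho=1$. Dinh and Russell [8] showed that a randomized algorithm needs $\Omega(\sqrt N/(D\log N))$ queries to find a local maximum on a vertex-transitive graph with $N$ vertices and diameter $D$. The odd graph has $D=k$. Goldberg et al. [10] showed that finding a local maximum on the odd graph is PLS-hard when the function is given by a circuit.

**Corollary 1.** *Consider two agents with identical valuations. Randomized algorithms with success probability $2/3$ need $2^k/k^{O(1)}$ value queries in the setting of Theorem 1 with real values, and $\varepsilon^{O(1)}2^{1/\varepsilon}$ in the setting of Theorem 2. For fixed $\alpha>1/2$, computing an $\alpha$-MXS allocation for a subadditive valuation given by a circuit is PLS-hard.*

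*Proof.* Let $f$ be any function on the vertices of $G$, transformed monotonically to take values in $(0,1)$. Give a vertex $T$ the value $\varphi(k)+\theta f(T)$, plus $1$ if $T$ is a local maximum of $f$. Give every other set $S$ the value $\varphi(|S|)$.

The valuation belongs to the same class as before, because we used only that $k$-sets have values in $[\varphi(k),\varphi(k)+1+\theta]$. Each vertex that is not a local maximum has a more valuable neighbor, so the share is at least $\varphi(k)+1$ as in Lemma 1. The smaller bundle of an $\alpha$-MXS allocation is therefore a local maximum. One value query takes at most $k+2$ evaluations of $f$. ∎

## 5 Matching Algorithms

We now show that the bounds of Theorems 1–3 are tight. The agents may have different valuations.

**Theorem 4.** *For XOS valuations and $0<\varepsilon<1$, a $(1-\varepsilon)$-MXS allocation can be computed deterministically with value queries in time $4^{1/\varepsilon}\,\mathrm{poly}(n,m,1/\varepsilon)$.*

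**Theorem 5.** *For subadditive valuations with integer values at most $V$, a $1/2$-MXS allocation can be computed deterministically with value queries in time $\mathrm{poly}(n,m,\log V)$.*

Both theorems use the same two procedures, which work for all monotone valuations.

### 5.1 Dividing for One Agent

Given $v$ and a target $\tau\ge0$, call a set *heavy* if its value is at least $\tau$, and *light* otherwise. A heavy set is *minimal* if all its proper subsets are light. One pass over a heavy set, discarding goods while it stays heavy, produces a minimal one.

**Algorithm 1:** $\mathtt{Divide}(v,R,q,\tau,r)$, for a set $R$ of goods and integers $q,r\ge1$.

1. Take any partition of $R$ into $q$ bundles.
2. If all bundles are heavy, return the partition. Otherwise, fix a light bundle and move goods into it until each of the other heavy bundles is minimal. If it has become heavy, repeat this step.
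3. If a heavy bundle has more than $r$ goods, return the partition.
4. Let $P$ be a most valuable light bundle. If $P$ is secure, return the partition.
5. Choose a bundle $Y$ and $g\in Y$ that maximize $v(Y-g)$, and let $B=Y-g$. If $P+g$ is light, move $g$ from $Y$ to $P$ and return the partition.
6. Find a minimal heavy set $Y'\subseteq P+g$. Replace $Y$ and $P$ by $Y'$ and $P'=(P\cup Y)\setminus Y'$. If $P'$ is heavy, go to Step 2. Otherwise, go to Step 3.

The analysis relies on the skew version of Bollobás's theorem.

**Lemma 3** (Frankl [11]). *Let $A_1,\dots,A_\ell$ have size at most $a$, and let $B_1,\dots,B_\ell$ have size at most $b$. If $A_j\cap B_j=\emptyset$ for all $j$, and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $\ell\le\binom{a+b}{a}$.*

**Lemma 4.** *Algorithm 1 runs in time $\binom{2r-1}{r}\mathrm{poly}(q,m)$. In the partition it returns, either all bundles are heavy, or some secure bundle is light, or some secure bundle is a minimal heavy set with more than $r$ goods.*

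*Proof.* Whenever Step 3 is reached, all heavy bundles are minimal and some bundle is light. All proper subsets of bundles are then light, so every heavy bundle is secure. This justifies Step 3, and Step 4 is immediate.

In Step 5, the bundle $P$ is not secure, so $v(B)>v(P)$. By the choice of $P$, the bundle $Y$ is heavy, and hence $B$ is light. If $P+g$ is light too, the more valuable of $B$ and $P+g$ is secure in the new partition, by the choice of $(Y,g)$.

Each return to Step 2 increases the number of heavy bundles, so there are at most $q$ returns. Consider the stretch after one visit to Step 2 and before the next. Let $P_j,Y_j,B_j$ be the sets in its $j$-th execution of Step 5, for $j=1,\dots,\ell+1$.

We claim that $P_{j+1}$ and $Y_{j+1}$ are the two bundles just created from $P_j$ and $Y_j$. The new light bundle contains $B_j$, so by induction it is worth at least $v(B_1)$. The bundles other than $P_1$ and $Y_1$ have not changed. Those that are light are worth at most $v(P_1)<v(B_1)$, and all their proper subsets are worth at most $v(B_1)$. So the new light bundle is the one chosen in Step 4, and only the new heavy bundle can prevent it from being secure. This proves the claim.

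Consequently, all the pairs $(P_j,Y_j)$ partition the same set, and

$$v(P_j)<v(B_j)\le v(P_{j+1}),\qquad B_j\cap Y_{j+1}=\emptyset\qquad(j\le\ell).$$

Let $i<j\le\ell$. If $B_j$ were disjoint from $Y_{i+1}$, it would be contained in $P_{i+1}$. This would give $v(B_j)\le v(P_{i+1})\le v(P_j)<v(B_j)$, a contradiction.

By Step 3, we have $|Y_j|\le r$ and $|B_j|\le r-1$. Lemma 3 with $A_j=Y_{j+1}$ gives $\ell\le\binom{2r-1}{r}$. Each step takes polynomial time. ∎

### 5.2 Dividing Among All Agents

Each agent $i$ has a target $\tau_i$, which determines the sets that are heavy for her. We use the following fact about *envy-free matchings* [1]. Suppose that, in a bipartite graph between $q$ agents and $q$ bundles, some agent is adjacent to every bundle. Then one can find in polynomial time a nonempty matching in which no unmatched agent is adjacent to a matched bundle.

**Algorithm 2:** Computing approximate MXS allocations.

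1. Set $A=[n]$ and $R=M$, with nothing allocated.
2. Pick $i\in A$ and run $\mathtt{Divide}(v_i,R,|A|,\tau_i,r)$.
3. If some returned bundle is light for $i$, say that $i$ *fails*. Lower $\tau_i$ and go to Step 1.
4. Join each agent of $A$ to the returned bundles that are heavy for her, and find a nonempty envy-free matching. Allocate the matched bundles, and remove their agents from $A$ and their goods from $R$.
5. If $A\ne\emptyset$, go to Step 2. Otherwise, return the allocation.

There are at most $n$ calls to $\mathtt{Divide}$ between restarts. The last matching is perfect, so all goods are allocated, and each agent $i$ gets value at least $\tau_i$. An agent with target $0$ never fails.

**Lemma 5.** *If agent $i$ fails, then $\mathrm{MXS}_i<\tau_i$, or $\mathrm{MXS}_i\le v_i(Z)$ for a set $Z$ that is minimal heavy for her and has more than $r$ goods.*

*Proof.* All bundles allocated since the last restart are light for $i$, because the matchings are envy-free. Together with the returned partition, they form an allocation of $M$. Let $Z$ be the secure bundle given by Lemma 4. The most valuable among $Z$ and the allocated bundles is secure in this allocation. It is light if $Z$ is light, and it equals $Z$ otherwise. ∎

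*Proof of Theorem 4.* Let $r=\lceil1/\varepsilon\rceil$, $c=1+1/r$, and $\delta=1/r^2$. Let $a_i$ be agent $i$'s $n$-th largest value for a single good, or $0$ if $m<n$. We first show that

$$a_i\le\mathrm{MXS}_i\le m\,a_i .$$

For the right inequality, put her best $n-1$ goods (all goods, if $m<n$) in singleton bundles. The rest form a secure bundle worth at most $ma_i$. For the left one, a bundle worth less than $a_i$ contains none of her best $n$ goods. Two of them then share another bundle, so it is not secure.

Start with $\tau_i=ma_i$, and divide $\tau_i$ by $1+\delta$ at each failure of $i$.

Let $Z$ be as in Lemma 5. Take an additive function bounded by $v_i$ that agrees with it on $Z$, and let $g$ be the least valuable good of $Z$ under that function. Then

$$\tau_i>v_i(Z-g)\ge(1-1/|Z|)\,v_i(Z)\ge v_i(Z)/c .$$

So every failure implies $\mathrm{MXS}_i<c\,\tau_i$. This has two consequences. First, a failure requires $\tau_i>a_i/2$, so each agent fails $O(r^2\log(2m))$ times. Second, $\mathrm{MXS}_i\le c(1+\delta)\tau_i$ holds throughout.

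Since $(1-1/r)\,c\,(1+\delta)=1-r^{-4}<1$, the final target is at least $(1-1/r)\mathrm{MXS}_i\ge(1-\varepsilon)\mathrm{MXS}_i$. The running time follows from Lemma 4 and $\binom{2r-1}{r}\le4\cdot4^{1/\varepsilon}$. ∎

*Proof of Theorem 5.* Let $r=1$ and start with $\tau_i=v_i(M)$. When $i$ fails, let $b$ be her largest value for a single good that is below $\tau_i$, or $0$ if there is none. Replace $\tau_i$ by $\lfloor(\tau_i+b)/2\rfloor$.

A minimal heavy set $Z$ with at least two goods satisfies $v_i(Z)\le v_i(Z-g)+v_i(\{g\})\le\tau_i-1+b$. By Lemma 5, a failure therefore implies

$$\mathrm{MXS}_i\le\tau_i-1+b\le2\lfloor(\tau_i+b)/2\rfloor .$$

So $\mathrm{MXS}_i\le2\tau_i$ holds throughout.

Each failure at least halves the integer $\tau_i-b$, until $\tau_i=b$. After that, $b$ decreases, or the target is $0$. As $b$ takes at most $m+1$ values, each agent fails $O(m\log(V+1))$ times. ∎

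## 6 Discussion

The exact polynomial-time guarantee of Caragiannis et al. does not extend to submodular valuations in the value-query model. It becomes an approximation scheme with cost $4^{(1\pm o(1))/\varepsilon}$, up to polynomial factors, for submodular and XOS valuations. It drops to one half for subadditive valuations and disappears for monotone ones.

Three questions remain. Our bounds in $\varepsilon$ are tight only for deterministic algorithms; with randomization, the base for XOS valuations lies between $2$ and $4$. Our lower bounds do not cover demand queries, which can reveal the hidden bundle in our instances. Finally, we have considered only goods, and the corresponding thresholds for chores are open to us.
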